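# Occupancy Ratios Characterize the Tractability of Composite Robust MDPs under Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The composite robust Markov decision process (CompRMDP) of Kitamura et al. (2025) contains robust, convex, and multi-discount constrained MDPs. Approximating its best stationary policy is NP-hard in general. We determine on which dynamics the problem is tractable, given a worst-case oracle and a constant bound on the coverage coefficient, the effective horizon, and the number of actions.

Take two environments, divide their state occupancy measures under the same policy, and count the $\delta$-separated ratios that arise as the policy varies. We prove that all CompRMDPs on a family of environments can be solved to every fixed accuracy with polynomially many oracle calls **if and only if** this count, maximized over pairs, is polynomial in the number of states for every fixed $\delta$. When it is, one randomized algorithm also runs in polynomial time, for any number of environments and without rectangularity. When it is not, an unconditional lower bound holds on two of the given environments. In particular, this classifies the covered kernels on which multi-discount constraints, presented by an oracle, are tractable.

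## 1 Introduction

A Markov decision process (MDP) consists of a cost $c$ and an *environment* $E=(\mu,\gamma,P)$, that is, an initial distribution, a discount factor, and a transition kernel. The normalized cost of a policy $\pi$ in $M=(E,c)$ is $J_M(\pi)=\langle d^\pi_E,c\rangle$, where $d^\pi_E$ is the occupancy measure.

Many applications ask one policy to do well in several MDPs. Robust MDPs (RMDPs) vary the kernel (Wiesemann et al., 2013). Convex MDPs vary the cost, through convex duality (Zahavy et al., 2021). Multi-discount constrained MDPs (MD-CMDPs) vary both the cost and the discount factor (Feinberg, 2000). Kitamura et al. (2025) reduce these problems and their combinations to

$$
\text{(CompRMDP)}\qquad \min_{\pi\in\Pi}F(\pi),\qquad F(\pi):=\max_{M\in\mathcal M}J_M(\pi)-\psi(M), \tag{1}
$$

where $\Pi$ is the set of stationary policies and $\psi$ is a bounded penalty. They ask when and how (1) can be solved, and propose subgradient descent on the grounds that pointwise maxima preserve gradient dominance.

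That property fails. Kitamura et al. (2026) give a counterexample with two kernels and prove that approximation is NP-hard for finite uncertainty sets. They recover dominance when every policy has a unique worst-case kernel, or when every policy has a robust action-value function. Hardness for stationary policies is also known with several discount factors (Feinberg, 2000; Bahmani et al., 2026) and with constraints on every subprocess (Gan & Mandal, 2026).

These results give sufficient conditions and specially constructed hard instances. They do not decide whether a given system is easy or hard, even one as simple as the following.

**Example 1 (Stay or jump).** The initial state is uniform. One action keeps the current state, and the other resamples it uniformly. The kernel is known, but the requirements use two discount factors $\gamma<\gamma'$.

Example 1 has bounded distribution mismatch and is a convex problem under either discount factor alone. With both, we will see that it requires exponentially many oracle calls. Other families, with infinitely many kernels, require only a constant number. We therefore ask: *Which property of the dynamics decides whether composite problems are tractable?*

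### 1.1 Contributions

Our answer concerns the **occupancy ratio** $d^\pi_{E'}(s)/d^\pi_E(s)$ of two environments. Let $N(\delta)$ be the largest number of $\delta$-separated ratios that policies produce on one pair from the family. All results are for stationary policies, with a worst-case oracle, under a coverage assumption whose constant $C$ also bounds the horizon and the number of actions (Assumption 1). Theorem 1 states the characterization, which has two halves.

**Few ratios suffice (Sections 3.1 and 3.2).** An $\varepsilon$-optimal policy can be found with $T\,N(\varepsilon/(8C^2))^T$ oracle calls, where $T=O(C^3\log|\mathcal A|/\varepsilon^2)$ (Theorem 2). The number of environments does not appear, and the number of states enters only through $N$. A randomized version achieves a bound of the same form while spending polynomial time per call (Theorem 3).

**Few ratios are necessary (Section 3.3).** On *every* covered pair of environments, some costs and penalties force any randomized algorithm to make at least $\frac12N(\delta)^{\varepsilon^3}-1$ calls, at an accuracy $\varepsilon$ polynomial in $\delta/C$ (Theorem 4). The proof does not get to design the dynamics.

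Two consequences follow. A family is tractable exactly when its pairs are uniformly tractable. Also, if polynomially many oracle calls suffice at every fixed accuracy, then so does polynomial time. Table 1 lists examples.

**Table 1:** Oracle calls for fixed $C$ and fixed small $\varepsilon$, under Assumption 1. See Section 4.

| Family of environments | $\log N(\delta)$ | Oracle calls |
|---|---|---|
| One environment | $0$ | $O(1)$ |
| Any number of environments, each with action effects of rank at most $k$ | $O(k)$ | $2^{O(k)}$ |
| $k$ arbitrary known blocks with uncertain routing and a common discount | $O(k)$ | $2^{O(k)}$ |
| Example 1, for fixed $\gamma<\gamma'$ | $\Omega(\lvert\mathcal S\rvert)$ | $2^{\Omega(\lvert\mathcal S\rvert)}$ |

## 2 Preliminaries

**Mathematical notation.** $\mathscr P(\mathcal X)$ is the probability simplex on a finite set $\mathcal X$, and $e_x$ is its vertex at $x$. Logarithms are natural. For $y\in\mathbb R^{\mathcal S\times\mathcal A}$, we write $y(s)=\sum_a y(s,a)$.

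**Markov decision process.** The state and action spaces are finite, with $|\mathcal S|,|\mathcal A|\ge2$. For $\pi\in\Pi=\mathscr P(\mathcal A)^{\mathcal S}$ and $E=(\mu,\gamma,P)$ with $\gamma\in[0,1)$, let

$$
d^\pi_E(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).
$$

Costs lie in $[0,1]$. Any CompRMDP with bounded costs and horizons takes this form after a common affine rescaling. The normalized value functions take values in $[0,1]$ and satisfy

$$
Q^\pi_M(s,a)=(1-\gamma)c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_M(s'),\qquad V^\pi_M(s)=\sum_a\pi(a|s)Q^\pi_M(s,a).
$$

We write $P_\pi$ for the state transition matrix of $\pi$, and $\pi_0$ for the uniform policy.

**Oracle model.** Let $\mathcal E$ be a finite or infinite family of environments. An *instance on $\mathcal E$* is a pair $(\mathcal M,\psi)$ such that every $M\in\mathcal M$ has its environment in $\mathcal E$ and the maximum in (1) is always attained.

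Given $\pi$, the *worst-case oracle* returns a maximizer $M$ together with $\psi(M)$. This is the maximization performed in each update of Kitamura et al. (2025). It determines $F(\pi)$ and a subgradient, so our lower bound also applies to first-order oracles.

A policy is *$\varepsilon$-optimal* if $F(\pi)\le\min F+\varepsilon$. Let $q_{\mathcal E}(\varepsilon)$ be the least number of calls with which a randomized algorithm finds such a policy with probability at least $2/3$, for every instance on $\mathcal E$ and every tie-breaking rule. The algorithm may know $\mathcal E$, but it sees $(\mathcal M,\psi)$ only through the oracle.

Running time counts oracle calls, arithmetic operations, random draws, and solutions of convex quadratic or semidefinite programs of polynomial size.

**Assumption 1 (Coverage).** We are given a positive $\nu\in\mathscr P(\mathcal S)$ and a number $C\ge|\mathcal A|$ such that, for all $E=(\mu,\gamma,P)\in\mathcal E$, $\pi\in\Pi$, and $s\in\mathcal S$,

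$$
(1-\gamma)\mu(s)\ge\nu(s)/C\qquad\text{and}\qquad d^\pi_E(s)\le C\nu(s).
$$

It follows that $d^\pi_E(s)/\nu(s)\in[1/C,C]$ and $1-\gamma\ge1/C$. If all environments share a positive $\mu$ and $d^\pi_E(s)\le D\mu(s)$ for all policies, one can take $\nu=\mu$ and $C=\max\{D,|\mathcal A|,(1-\gamma_{\max})^{-1}\}$. Here $D$ is the all-policy version of the mismatch coefficient of Agarwal et al. (2021).

## 3 Tractability Criterion: Occupancy Ratios

**Definition 1 (Ratio number).** For $E,E'\in\mathcal E$, let

$$
r^\pi_{E,E'}(s):=\frac{d^\pi_{E'}(s)}{d^\pi_E(s)}\in[C^{-2},C^2],\qquad \|r\|_\nu:=\sum_s\nu(s)|r(s)|.
$$

Let $N_{E,E'}(\delta)$ be the largest number of policies whose ratios are pairwise more than $\delta$ apart in $\|\cdot\|_\nu$. Set $N_{\mathcal E}(\delta):=\max_{E,E'\in\mathcal E}N_{E,E'}(\delta)$.

A largest separated set is also a *$\delta$-cover*: every ratio is within $\delta$ of one of its members.

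**Theorem 1 (Characterization).** *Fix $C$. Let $\mathcal E_n$ be families of environments on state spaces $\mathcal S_n$, each satisfying Assumption 1 with this $C$. The following are equivalent, where the exponents may depend on $\varepsilon$ or $\delta$ but not on $n$.*

- *(a) For every $\varepsilon>0$, $q_{\mathcal E_n}(\varepsilon)\le|\mathcal S_n|^{O(1)}$.*
- *(b) For every $\varepsilon>0$, an oracle algorithm finds an $\varepsilon$-optimal policy for every instance on $\mathcal E_n$, with probability at least $2/3$, in time $|\mathcal S_n|^{O(1)}$.*
- *(c) For every $\delta>0$, $N_{\mathcal E_n}(\delta)\le|\mathcal S_n|^{O(1)}$.*
- *(d) For every $\varepsilon>0$, $\sup_{E,E'\in\mathcal E_n}q_{\{E,E'\}}(\varepsilon)\le|\mathcal S_n|^{O(1)}$.*

*Statements (a), (c), and (d) remain equivalent when $|\mathcal S_n|^{O(1)}$ is replaced by $O(1)$ throughout.*

*Proof.* The implications (b)$\Rightarrow$(a)$\Rightarrow$(d) are immediate. Theorem 4 below gives (d)$\Rightarrow$(c), and Theorem 3 gives (c)$\Rightarrow$(b). For the last statement, Theorem 2 gives (c)$\Rightarrow$(a). □

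### 3.1 Ratio-Guessing Algorithm for CompRMDP

Different environments weight the states differently, so an improvement in one can undo an improvement in another. We compensate with a state-dependent step size. Given $\pi$, $M$, and $r\in[0,C^2]^{\mathcal S}$, put $\eta=\varepsilon/2$ and define

$$
\pi^+(a|s)=\pi(a|s)\left(1-\frac{r(s)}{C^2}+\frac{r(s)}{C^2}\cdot\frac{1-\eta Q^\pi_M(s,a)}{1-\eta V^\pi_M(s)}\right). \tag{2}
$$

This is again a policy, and it has full support if $\pi$ does. It is a damped multiplicative update of the kind used by Dayan & Hinton (1997). We analyze it with a weighted Kullback–Leibler potential, as in Agarwal et al. (2021). The next lemma shows that a suitable $r$ makes one potential decrease, whichever environment the oracle returns.

**Lemma 1 (Progress).** *Suppose Assumption 1 holds and $\varepsilon\in(0,1]$. Fix $E_0\in\mathcal E$ and $\pi^\star\in\Pi$, and let*

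$$
\Phi(\pi)=\sum_sd^{\pi^\star}_{E_0}(s)\,\mathrm{KL}\big(\pi^\star(\cdot|s)\,\|\,\pi(\cdot|s)\big).
$$

*Let $\pi$ have full support, and let $M=(E,c)$ with $E\in\mathcal E$. If $J_M(\pi)-J_M(\pi^\star)\ge\varepsilon$ and $\|r-r^{\pi^\star}_{E_0,E}\|_\nu\le\varepsilon/(8C^2)$, then*

$$
\Phi(\pi^+)\le\Phi(\pi)-\frac{\varepsilon^2}{8C^3}.
$$

The proof is in Appendix B. The correct ratio is unknown, so we try all candidates. Each guess concerns one pair of environments, and the potential limits the number of guesses.

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds and $\varepsilon\in(0,1]$. Let $T=\lfloor8C^3\varepsilon^{-2}\log|\mathcal A|\rfloor+1$. A deterministic algorithm achieves*

$$
q_{\mathcal E}(\varepsilon)\le T\,N_{\mathcal E}\big(\varepsilon/(8C^2)\big)^T.
$$

*Proof.* Build a tree of policies with $T$ levels and root $\pi_0$. Let $E_0$ be the environment returned at the root. At a node $\pi$ with worst-case MDP $M=(E,c)$, create one child by (2) for each member of an $\varepsilon/(8C^2)$-cover of the ratios of $(E_0,E)$. Return the node with the least $F$.

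Let $\pi^\star$ be optimal. If $\pi$ is not $\varepsilon$-optimal, then

$$
J_M(\pi)-J_M(\pi^\star)\ge F(\pi)-F(\pi^\star)>\varepsilon.
$$

Follow the branch that always uses the cover element closest to $r^{\pi^\star}_{E_0,E}$. If none of its $T$ nodes were $\varepsilon$-optimal, $T$ applications of Lemma 1 would decrease $\Phi$ by more than $\log|\mathcal A|$. This contradicts $\Phi(\pi_0)\le\log|\mathcal A|$ and $\Phi\ge0$. □

### 3.2 Ratio-Sampling Trick

Theorem 2 does not say how to compute a cover of the ratio set, which is a nonlinear image of $\Pi$. A sampler can take the place of the cover.

**Lemma 2 (Ratio sampler).** *Suppose Assumption 1 holds. There is a randomized procedure that, given $E,E'\in\mathcal E$ and $\delta\in(0,1]$, runs in time $\mathrm{poly}(|\mathcal S|,C,1/\delta)$ and outputs $r\in[0,C^2]^{\mathcal S}$ such that, for every $\pi^\star\in\Pi$,*

$$
\Pr\big(\|r-r^{\pi^\star}_{E,E'}\|_\nu\le\delta\big)\ge\big(2N_{E,E'}(\delta^4/C^{80})\big)^{-(C/\delta)^{O(1)}}.
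$$

The proof is in Appendix C. Define a *run* to follow one branch of the tree in Theorem 2, drawing each ratio from this sampler with $\delta=\varepsilon/(8C^2)$.

**Theorem 3 (Efficient algorithm).** *Suppose Assumption 1 holds and $\varepsilon\in(0,1]$. Each run takes time $\mathrm{poly}(|\mathcal S|,C,1/\varepsilon)$. After*

$$
\big(2N_{\mathcal E}(\varepsilon^4/C^{100})\big)^{(C/\varepsilon)^{O(1)}}
$$

*independent runs, the best policy seen is $\varepsilon$-optimal with probability at least $2/3$.*

*Proof.* Since $C\ge2$, we have $\delta^4/C^{80}\ge\varepsilon^4/C^{100}$. Conditional on the past, each draw is within $\delta$ of the correct ratio with at least the probability in Lemma 2. A run makes at most $T$ draws, and it contains an $\varepsilon$-optimal policy if all of them are accurate. Multiplying these probabilities and repeating the run gives the claim. □

A run needs only $\nu$, $C$, $\varepsilon$, and the oracle. It does not need to know $\mathcal E$ or $N_{\mathcal E}$.

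### 3.3 Lower Bound for Every Pair of Environments

**Theorem 4 (Lower bound).** *Let $\{E,E'\}$ satisfy Assumption 1. For $\delta\in(0,1]$ and $\varepsilon=\delta^{16}/C^{225}$,*

$$
q_{\{E,E'\}}(\varepsilon)\ge\tfrac12N_{E,E'}(\delta)^{\varepsilon^3}-1.
$$

Appendix D gives the proof. From a set of separated ratios, it builds a random policy with two properties. First, the policy's value under every fixed cost is sharply concentrated. Second, no single policy reproduces its two mean occupancy measures. Every query can then be refuted by a constraint that the random policy almost always satisfies, so the refutation reveals almost nothing.

The hard instances have $\psi\in[0,1]$. Replacing each cost by $(1+c-\psi(M))/2$ removes the penalty, so the bound also holds for $\psi=0$ at accuracy $\varepsilon/2$.

## 4 Relation to Existing MDP Problems

Assumption 1 is in force throughout this section. The propositions are proved in Appendix E.

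### 4.1 Convex MDP

With one environment, every ratio equals $1$. The tree in Theorem 2 is then a path of length $O(C^3\varepsilon^{-2}\log|\mathcal A|)$. The known tractability of convex and cost-robust MDPs thus corresponds to $N_{\mathcal E}\equiv1$.

### 4.2 Multi-Discount Constrained MDP

Let the environments differ only in $\gamma$. Then (1) minimizes the largest violation of the constraints $J_M(\pi)\le\psi(M)$, and the oracle returns a most violated constraint. Theorem 1 classifies the kernels and discount factors for which this problem is tractable.

**Proposition 1 (Stay or jump is hard).** *Fix $0\le\gamma<\gamma'<1$. Example 1 satisfies Assumption 1 with $C=\max\{2,(1-\gamma')^{-1}\}$. There is a constant $\varepsilon>0$ for which it requires $2^{\Omega(|\mathcal S|)}$ oracle calls as $|\mathcal S|$ grows through even values.*

Bounded state mismatch therefore cannot give a polynomial oracle guarantee for any algorithm.

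The next condition for tractability can be checked by linear algebra. Equip $\mathbb R^{\mathcal S}$ and $\mathbb R^{\mathcal S\times\mathcal A}$ with the Euclidean norms

$$
\|v\|^2=\sum_s\frac{v(s)^2}{\nu(s)},\qquad\|y\|^2=\sum_{s,a}\frac{y(s,a)^2}{\nu(s)}. \tag{3}
$$

Define the *action-effect operator* by $K_Ey=\sum_{s,a}y(s,a)\big(P(\cdot|s,a)-P_{\pi_0}(s,\cdot)\big)$.

**Proposition 2 (Spectral condition).** *Let $\delta\in(0,1]$. If every $K_E$, $E\in\mathcal E$, has at most $k$ singular values above $\delta/C^8$, then $N_{\mathcal E}(\delta)\le(C^{10}/\delta)^{2k}$.*

Here $\mu$, $\gamma$, and $P$ may all vary, and the environments need not share singular vectors. In particular, Theorem 1(b) holds when every kernel has rank $O(\log|\mathcal S|)$.

### 4.3 Non-Rectangular Robust MDP

The ratios can be simple even when each environment is complicated. Partition $\mathcal S$ into $k$ blocks, and let $\beta_b$ be a distribution supported on block $b$. Let $W$ be any substochastic kernel that stays within blocks.

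**Proposition 3 (Uncertain routing).** *Suppose all environments share $\gamma$ and have the form*

$$
P_E(\cdot|s,a)=W(\cdot|s,a)+\sum_bp_E(b|s,a)\beta_b,\qquad\mu_E=\sum_bm_E(b)\beta_b.
$$

*Then $N_{\mathcal E}(\delta)\le(1+C^2/\delta)^k$.*

The routing probabilities $p_E$ may be coupled across states and actions in any way.

### 4.4 Composition of Robust, Convex, and Multi-Discount Constraints

Let $F_0,\dots,F_m$ be objectives of the form (1) on $\mathcal E$, each with its own oracle. Consider minimizing $F_0$ subject to $F_j\le0$ for $j\ge1$, and suppose that this problem has an optimal feasible policy $\pi^\star$. Convex Lipschitz functions of the occupancy measure enter through their conjugates, as in Kitamura et al. (2025).

**Corollary 1.** *With $m+1$ times as many calls, the algorithms of Theorems 2 and 3 find a policy with $F_0(\pi)\le F_0(\pi^\star)+\varepsilon$ and $F_j(\pi)\le\varepsilon$ for all $j\ge1$, with the same success probabilities.*

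*Proof.* At each node, use the worst-case MDP of a constraint with $F_j(\pi)>\varepsilon$ if one exists. Otherwise use that of $F_0$. Unless $\pi$ already satisfies the conclusion, the chosen MDP has $J_M(\pi)-J_M(\pi^\star)>\varepsilon$, so Lemma 1 applies. Among the nodes whose constraints are all at most $\varepsilon$, return one with the least $F_0$. □

## 5 Conclusion

Under bounded coverage, horizon, and action count, pairwise occupancy ratios decide whether CompRMDPs can be solved in polynomial time with a worst-case oracle.

The characterization has limits. Its exponents are large and grow with $C/\varepsilon$, so it gives an approximation scheme for fixed $C$ and not a fully polynomial one. Perturbing $\mu$ to have full support does not by itself keep $C$ bounded. The lower bound is a worst case over costs, and its instances contain exponentially many of them. Problems with a short explicit list of costs can be easier, and classifying those remains open.

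# Supplementary Materials

## A Useful Facts and Lemmas

Assumption 1 holds throughout. We use $C\ge2$ to absorb numerical constants into powers of $C$. An unmarked norm is the one in (3), and measures on $\mathcal S$ are row vectors. Write $(w\otimes\pi)(s,a)=w(s)\pi(a|s)$ and $G_\pi=(I-\gamma P_\pi)^{-1}$. The matrix $G_\pi$ is nonnegative, with row sums at most $C$. Define the flow operator

$$
(L_Ey)(s')=y(s')-\gamma\sum_{s,a}y(s,a)P(s'|s,a).
$$

**Fact 1** (Puterman, 1994, Section 6.9). *The set of occupancy measures of $E$ is $\mathcal D_E=\{y\ge0:L_Ey=(1-\gamma)\mu\}$. Each $y\in\mathcal D_E$ is the occupancy measure of the policy $y(s,a)/y(s)$.*

**Fact 2** (Nesterov, 1998). *For a positive semidefinite matrix $H$, randomized rounding of a semidefinite program gives $x\in\{\pm1\}^m$ with $\mathbb E[x^\top Hx]\ge\frac2\pi\max_{z\in[-1,1]^m}z^\top Hz$.*

The best of $O(\log(1/\beta))$ roundings therefore attains a quarter of the maximum with probability at least $1-\beta$.

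**Lemma 3.**

1. *$\|L_Ey\|_1\le2\|y\|_1$, and $\|L_E(w\otimes\pi)\|_1\ge\|w\|_1/C$.*
2. *If $|y(s,a)|\le\nu(s)$ for all $s,a$, then $|L_Ey|\le C^4\nu$ entrywise.*
3. *$\|v\|_1\le\|v\|$ on $\mathbb R^{\mathcal S}$, and $\|y\|_1\le\sqrt C\|y\|$ on $\mathbb R^{\mathcal S\times\mathcal A}$. For $y,z\in\mathcal D_E$, $\|y\|^2\le C$ and $\|y-z\|^2\le2C$.*

*Proof.* Part 1 follows from the triangle inequality and $L_E(w\otimes\pi)=w(I-\gamma P_\pi)$. For part 2, let $\pi_a$ always play $a$. Then

$$
\gamma\sum_s\nu(s)P(s'|s,a)\le C\gamma(1-\gamma)\sum_s\mu(s)P(s'|s,a)\le C\,d^{\pi_a}_E(s')\le C^2\nu(s').
$$

Summing over actions gives $|L_Ey|\le(C+C^3)\nu\le C^4\nu$. Part 3 follows from Cauchy–Schwarz and from $0\le y(s,a)\le C\nu(s)$ on $\mathcal D_E$. □

**Lemma 4 (Changing one state).** *Let $\sigma$ agree with $\pi$ except that $\sigma(\cdot|s)=X$.*

1. *There is $u\in[1/C,C]^{\mathcal A}$, independent of $X$, with $d^\sigma_E(s)/\nu(s)=1/\langle u,X\rangle$.*
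2. *$G_\sigma(x,s)\le C\,G_\pi(x,s)$ for every state $x$.*

*Proof.* Let $h(x)=\mathbb E_x[\gamma^\tau]$, where $\tau\ge0$ is the first visit to $s$. This does not depend on $X$. The strong Markov property gives

$$
G_\sigma(x,s)=h(x)G_\sigma(s,s),\qquad\frac1{G_\sigma(s,s)}=\sum_aX(a)\Big(1-\gamma\sum_xP(x|s,a)h(x)\Big).
$$

Since $d^\sigma_E(s)=(1-\gamma)\langle\mu,h\rangle G_\sigma(s,s)$, its reciprocal is linear in $X$. Coverage at $X=e_a$ bounds $u(a)$. Part 2 follows from $G_\sigma(s,s)\le C$ and $G_\pi(s,s)\ge1$. □

## B Proof of Lemma 1

Write $Q=Q^\pi_M$, $V=V^\pi_M$, and $d^\star=d^{\pi^\star}_E$. The function $\ell(x)=\log(1-\eta x)$ is concave, and $-\eta x-\eta^2\le\ell(x)\le-\eta x$ on $[0,1]$. Put

$$
g(s)=\sum_a\pi^\star(a|s)\,\ell(Q(s,a))-\ell(V(s)),
$$

so that $|g(s)|\le\varepsilon$. Jensen's inequality gives

$$
\ell(Q(s,a))\ge(1-\gamma)\ell(c(s,a))+\gamma\sum_{s'}P(s'|s,a)\,\ell(V(s')).
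$$

Sum this against $d^\star$ and use $L_Ed^\star=(1-\gamma)\mu$:

$$
\begin{aligned}
\sum_sd^\star(s)g(s)&\ge(1-\gamma)\big(\langle d^\star,\ell(c)\rangle-\langle\mu,\ell(V)\rangle\big)\\
&\ge(1-\gamma)\big(\eta(J_M(\pi)-J_M(\pi^\star))-\eta^2\big)\ge\frac{\varepsilon^2}{4C}.
\end{aligned}
$$

Let $w(s)=d^{\pi^\star}_{E_0}(s)$. The hypothesis on $r$ and the bound $w\le C\nu$ imply $\sum_s|w(s)r(s)-d^\star(s)|\le\varepsilon/(8C)$. Finally, $\log(1-\alpha+\alpha x)\ge\alpha\log x$ for $\alpha\in[0,1]$ and $x>0$. Applying this to (2) gives

$$
\Phi(\pi)-\Phi(\pi^+)\ge\frac1{C^2}\sum_sw(s)r(s)g(s)\ge\frac1{C^2}\Big(\frac{\varepsilon^2}{4C}-\frac{\varepsilon^2}{8C}\Big)=\frac{\varepsilon^2}{8C^3}.\qquad\square
$$

## C Proof of Lemma 2

A wrong ratio leaves a residual in the flow equation of $E'$. We show that the possible residuals lie in a zonotope with a small cover. We can then guess the true residual and use it to correct the ratio.

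### C.1 Sampling from a zonotope

**Lemma 5.** *Let $Y=\{\sum_ix_iv_i:|x_i|\le1\}$ lie in the ball of radius $R$ about the origin of a Euclidean space, and let $0<\theta\le R$. Suppose $Y$ is a union of $N$ sets of diameter at most $\theta/2$. Given the $v_i$, $R$, and $\theta$, one can sample $\hat v$ in polynomial time so that, for every $v\in Y$,*

$$
\Pr(\|\hat v-v\|\le3\theta)\ge\tfrac12\big(\theta/(2R)\big)^{24R^2\theta^{-2}\log N}.
$$

*Proof.* Start with the subspace $U=\{0\}$. The squared distance from $\sum_ix_iv_i$ to $U$ is a positive semidefinite form in $x$. By Fact 2 we can find a point of $Y$ whose distance to $U$ is at least half the maximum. If that distance is at least $\theta$, enlarge $U$ to contain the point and repeat. Otherwise stop. The number of enlargements is at most the ambient dimension. With enough roundings, all searches succeed with probability at least $1/2$, and then $Y$ lies within $2\theta$ of $U$.

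We next bound $k=\dim U$, and may assume $k\ge1$. Let $b_1,\dots,b_k$ be the Gram–Schmidt basis of the added points. Then $\sum_i|\langle b_j,v_i\rangle|=\max_{v\in Y}\langle b_j,v\rangle\ge\theta$ for each $j$. For a standard Gaussian vector $\xi$ in $U$,

$$
\mathbb E\max_{v\in Y}\langle\xi,v\rangle=\sqrt{\tfrac2\pi}\sum_i\Big(\sum_j\langle b_j,v_i\rangle^2\Big)^{1/2}\ge\sqrt{\tfrac2{\pi k}}\sum_{i,j}|\langle b_j,v_i\rangle|\ge\sqrt{\tfrac2\pi}\,\theta\sqrt k.
$$

Choosing one point from each of the $N$ sets bounds the same expectation above by $R\sqrt{2\log N}+\theta\sqrt k/2$. Hence $k\le24R^2\theta^{-2}\log N$.

Draw $\hat v$ uniformly from the ball of radius $2R$ in $U$. It is within $\theta$ of the projection of $v$ with probability $(\theta/(2R))^k$. □

### C.2 Properties of the flow residual

Write $\mathcal D=\mathcal D_E$ and $y_0=d^{\pi_0}_E$.

**Lemma 6.** *There is a zonotope $Z$, with generators computable in polynomial time, such that $\mathcal D-y_0\subseteq Z\subseteq2C^3(\mathcal D-y_0)$.*

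*Proof.* For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, set $\tilde x(s,a)=\nu(s)\big(x(s,a)-x(s)/|\mathcal A|\big)$. Let $\Lambda x=\tilde x+w\otimes\pi_0$, where $w$ is the unique vector that makes $L_E\Lambda x=0$. The map $\Lambda$ is linear. Put $Z=C\,\Lambda([-1,1]^{\mathcal S\times\mathcal A})$.

For $y\in\mathcal D$, take $x(s,a)=y(s,a)/\nu(s)\in[0,C]$. Then $y-y_0-\tilde x$ has the form $w\otimes\pi_0$, and $L_E(y-y_0)=0$. Thus $y-y_0=\Lambda x\in Z$.

Conversely, let $|x|\le1$ entrywise and $y=y_0+\Lambda x/(2C^2)$. Then $L_Ey=(1-\gamma)\mu$. Write $y=b+w'\otimes\pi_0$, where

$$
b=(1-\gamma)\mu\otimes\pi_0+\tilde x/(2C^2).
$$

Coverage gives $b\ge0$, and $b$ has state marginal $(1-\gamma)\mu$. The flow equation gives $w'=\gamma\sum_{s,a}b(s,a)P(\cdot|s,a)G_{\pi_0}\ge0$. Hence $y\in\mathcal D$. □

For $y\in\mathcal D$, let $r_y$ be the ratio $r^\pi_{E,E'}$ of its policy. For $r\in\mathbb R^{\mathcal S}$, let $B_ry$ be $L_{E'}$ applied to the vector $r(s)y(s,a)$. This is bilinear in $(r,y)$. By Fact 1, $B_{r_y}y$ is the same vector for all $y\in\mathcal D$. Therefore

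$$
B_{r_y}(z-y)=B_{r_y-r_z}z\qquad(y,z\in\mathcal D). \tag{4}
$$

Applying Lemma 3(1) to the two sides of (4) gives

$$
C^{-2}\|r_y-r_z\|_\nu\le\|B_{r_y}(z-y)\|_1\le2C^2\|z-y\|_1. \tag{5}
$$

Set $\theta=\delta/(12C^2)$, $\tau=\delta^2/C^{40}$, $R=2C^{10}$, and $N=N_{E,E'}(\tau^2)$.

**Lemma 7.** *For every $y\in\mathcal D$, the zonotope $Y=B_{r_y}Z$ satisfies the hypotheses of Lemma 5 with these $R$, $\theta$, and $N$.*

*Proof.* Lemma 3(2) and Lemma 6 show that $|v|\le R\nu$ entrywise on $Y$. Thus $\|v\|\le R$ and $\|v-v'\|^2\le2R\|v-v'\|_1$ for $v,v'\in Y$.

For $z\in\mathcal D$, put $z_\tau=y+\tau(z-y)$ and $h_z=r_y-r_{z_\tau}$. By (5), $\|h_z\|_\nu\le4C^4\tau$. Applying (4) to $z_\tau$ gives

$$
B_{r_y}(z-y)=\tau^{-1}B_{h_z}y+B_{h_z}(z-y).
$$

We have $\|B_hx\|_1\le2C\|h\|_\nu$ for all $x\in\mathcal D$, so the last term has $\ell_1$ norm at most $16C^5\tau$.

Partition $\mathcal D$ into at most $N$ classes according to the element of a $\tau^2$-cover nearest to $r_{z_\tau}$. If $z$ and $z'$ share a class, then $\|h_z-h_{z'}\|_\nu\le2\tau^2$, and so

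$$
\|B_{r_y}(z-z')\|_1\le4C\tau+32C^5\tau\le33C^5\tau.
$$

By Lemma 6, $Y$ is a union of $N$ sets of $\ell_1$ diameter at most $66C^8\tau$. Their squared Euclidean diameters are at most $264C^{18}\tau\le\theta^2/4$. □

### C.3 Putting everything together

Let $m=\lceil C^6/\theta^2\rceil$ and $y_1=y_0$. For $t=1,\dots,m$, write $B=B_{r_{y_t}}$ and do the following.

1. Draw $\hat v$ by applying Lemma 5 to $BZ$.
2. Let $y_{t+1}$ be the projection of $y_t$, in the norm (3), onto $\{z\in\mathcal D:\|B(z-y_0)-\hat v\|_1\le3\theta\}$. If this set is empty, let $y_{t+1}=y_t$.

Output $r_{y_t}$ for a uniformly random $t\in\{1,\dots,m\}$. Each projection is a convex quadratic program, so the running time is as claimed.

Fix $z^\star=d^{\pi^\star}_E$. Call a draw *good* if the set in step 2 contains $z^\star$. Since $B(z^\star-y_0)\in BZ$, each draw is good with conditional probability at least the bound $p$ in Lemma 5.

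Suppose draw $t$ is good and $\|r_{y_t}-r_{z^\star}\|_\nu>\delta$. Then (5) gives $\|B(z^\star-y_t)\|_1>12\theta$, while $\|B(z^\star-y_{t+1})\|_1\le6\theta$. By (5) again, $\|y_{t+1}-y_t\|_1\ge3\theta/C^2$. The projection inequality and Lemma 3(3) give

$$
\|y_{t+1}-z^\star\|^2\le\|y_t-z^\star\|^2-9\theta^2/C^5.
$$

This cannot happen $m$ times, because $\|y_1-z^\star\|^2\le2C$. So if all draws are good, some $r_{y_t}$ with $t\le m$ is within $\delta$ of $r_{z^\star}$. The output is therefore accurate with probability at least $p^m/m\ge(2N)^{-(C/\delta)^{O(1)}}$. □

## D Proof of Theorem 4

### D.1 Hiding a policy from the oracle

For $p,p'\in\mathbb R_+^{\mathcal A}$ with $\ell_1$ norms at most $C$, define

$$
\Gamma(p,p')=\big\|\,\|p\|_1\,p'-\|p'\|_1\,p\,\big\|_1.
$$

This vanishes on proportional vectors and is $2C$-Lipschitz in each argument for the $\ell_1$ norm. For a finitely supported random policy $\sigma$, let $\bar y=\mathbb E\,d^\sigma_E$ and $\bar y'=\mathbb E\,d^\sigma_{E'}$. Its *defect* is

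$$
\Delta(\sigma)=\sum_s\nu(s)\,\Gamma\Big(\frac{\bar y(s,\cdot)}{\nu(s)},\frac{\bar y'(s,\cdot)}{\nu(s)}\Big).
$$

The defect measures how much the two mean occupancies disagree about the policy. The next lemma is a resisting-oracle argument in the style of Nemirovski & Yudin (1983).

**Lemma 8.** *Suppose $\Delta(\sigma)>16C\varepsilon$. Suppose also that $\Pr\big(J_M(\sigma)-\mathbb EJ_M(\sigma)>\varepsilon\big)\le\beta$ for every $M\in\mathcal M_0:=\{E,E'\}\times\{0,1\}^{\mathcal S\times\mathcal A}$. Then $q_{\{E,E'\}}(\varepsilon)+1\ge2/(3\beta)$.*

*Proof.* Set $\psi(M)=\mathbb EJ_M(\sigma)$. The objective of $(\mathcal M_0,\psi)$ is

$$
F_0(\pi)=\tfrac12\max\big\{\|d^\pi_E-\bar y\|_1,\ \|d^\pi_{E'}-\bar y'\|_1\big\}.
$$

For a single policy $\pi$, the vectors $d^\pi_E(s,\cdot)$ and $d^\pi_{E'}(s,\cdot)$ are proportional. The Lipschitz bound on $\Gamma$ therefore gives $F_0(\pi)\ge\Delta(\sigma)/(8C)>2\varepsilon$ for every $\pi$.

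Now draw $\sigma$ and keep only $\mathcal M_\sigma=\{M\in\mathcal M_0:J_M(\sigma)-\psi(M)\le\varepsilon\}$. This set contains the zero cost, and its optimal value is at most $\varepsilon$. Break all ties by one fixed order on $\mathcal M_0$.

Fix the random bits of an algorithm that makes at most $q$ calls, and run it on $\mathcal M_0$. Consider the worst-case MDPs of its queries and of its output. There are at most $q+1$ of them, and they do not depend on the draw of $\sigma$. With probability at least $1-(q+1)\beta$, all belong to $\mathcal M_\sigma$. In that event the run on $\mathcal M_\sigma$ is identical, and its output has value above $2\varepsilon$. The average success probability is thus at most $(q+1)\beta$. □

### D.2 Concentration on an arbitrary point set

The next lemma is an elementary Euclidean relative of the concentrated components in Austin (2018). Its last step is the conditioning argument of Marton (1986).

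**Lemma 9.** *Let $\phi_1,\dots,\phi_n$, with $n\ge16$, be vectors of norm at most $R$ in a Euclidean space. There is a distribution $p$ on the indices such that:*

1. *two independent draws differ with probability at least $1/4$;*
2. *$\Pr_{i\sim p}\big(\langle v,\phi_i-\mathbb E_p\phi\rangle>t\big)\le n^{-t^2/(2R^2)}$ whenever $\|v\|\le1$ and $t>0$.*

*Proof.* Let $\kappa=2R^2/\log n$, and let $H$ denote entropy. Choose $p$ to maximize $\Psi(p)=\|\mathbb E_p\phi\|^2+\kappa H(p)$.

Comparison with the uniform distribution gives $H(p)\ge\frac12\log n$. Also $H(p)\le\log2+(1-\max_ip_i)\log n$. Hence $1-\sum_ip_i^2\ge1-\max_ip_i\ge1/4$.

Entropy has infinite inward slope at the boundary, so $p$ has full support. The derivative of $\Psi$ along the simplex therefore vanishes at $p$. For every distribution $p'$,

$$
0\ge\Psi(p')-\Psi(p)=\|\mathbb E_{p'}\phi-\mathbb E_p\phi\|^2-\kappa\,\mathrm{KL}(p'\|p).
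$$

If the event in part 2 has probability $\beta>0$, let $p'$ be $p$ conditioned on it. This gives $t^2\le\kappa\log(1/\beta)$, as required. □

### D.3 Creating a defect at one state

A *local type* is a triple $(u,u',X)$ with $u,u'\in[1/C,C]^{\mathcal A}$ and $X\in\mathscr P(\mathcal A)$. For $W\in\mathscr P(\mathcal A)$, it defines

$$
D(W)=\frac1{\langle u,W\rangle},\qquad D'(W)=\frac1{\langle u',W\rangle},\qquad\rho(W)=\frac{\langle u,W\rangle}{\langle u',W\rangle}.
$$

The function $\rho$ takes values in $[C^{-2},C^2]$ and is $2C^4$-Lipschitz for the $\ell_1$ norm.

Fix distinct actions $a_1,a_2$ and a number $\lambda\in(0,1]$. We use the following *rules*, each of which maps a local type to an action distribution $Y$.

- The *keep rule* sets $Y=X$.
- For each midpoint $Z=(e_a+e_b)/2$, with $a=b$ allowed, the *$Z$-rule* sets
$$
Y=(1-\lambda)Z+\lambda\Big(\frac{\rho(Z)}{C^2}e_{a_1}+\Big(1-\frac{\rho(Z)}{C^2}\Big)e_{a_2}\Big).
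$$

There are at most $C^2$ rules. For a random local type, the *local defect* of a rule is $\Gamma\big(\mathbb E[D(Y)Y],\mathbb E[D'(Y)Y]\big)$.

**Lemma 10.** *For any random local type, the largest local defect $\Gamma^\star$ satisfies*

$$
\big(\mathrm{Var}\,\rho(X)\big)^2\le C^{44}\big(\Gamma^\star/\lambda+\lambda\big).
$$

*Proof.* Put $\xi=(\Gamma^\star/\lambda+\lambda)^{1/2}$. The claim is trivial if $\xi>1$, so assume $\xi\le1$. Tildes denote an independent copy of the type.

*Step 1: the function $\rho$ is nearly deterministic at the midpoints.* For any rule, evaluate each copy's functions at its own output. Symmetrization gives

$$
\mathbb E[D]\,\mathbb E[D'Y]-\mathbb E[D']\,\mathbb E[DY]=\tfrac12\,\mathbb E\big[D\tilde D(\rho-\tilde\rho)(Y-\tilde Y)\big]. \tag{6}
$$

The $\ell_1$ norm of this vector is the local defect. For the $Z$-rule, let $\zeta_Z=\rho(Z)-\tilde\rho(Z)$, so that $|\zeta_Z|\le C^2$. Then

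$$
Y(a_1)-\tilde Y(a_1)=\lambda\zeta_Z/C^2,\qquad|\rho(Y)-\tilde\rho(\tilde Y)-\zeta_Z|\le8C^4\lambda.
$$

Coordinate $a_1$ of (6) yields

$$
\Gamma^\star\ge\frac\lambda{2C^2}\big(C^{-2}\,\mathbb E\zeta_Z^2-8C^8\lambda\big).
$$

Thus $\mathbb E\zeta_Z^2\le C^{14}\xi^2$, and $\mathbb E|\zeta_Z|\le C^7\xi$.

*Step 2: it is nearly deterministic everywhere.* The function

$$
f(W)=\langle u',W\rangle\langle\tilde u',W\rangle\big(\rho(W)-\tilde\rho(W)\big)
$$

is a quadratic form. Its symmetric matrix has entries $2f\big((e_a+e_b)/2\big)-\big(f(e_a)+f(e_b)\big)/2$. Hence $|f|\le3\max_Z|f(Z)|$ on the simplex, and

$$
\mathbb E\sup_W|\rho(W)-\tilde\rho(W)|\le3C^4\sum_Z\mathbb E|\zeta_Z|\le C^{15}\xi. \tag{7}
$$

*Step 3: the keep rule detects the remaining variation.* Let $\bar r=\mathbb E[D'(X)]/\mathbb E[D(X)]\in[C^{-2},C^2]$. The keep rule gives

$$
\big\|\mathbb E[D(X)(\rho(X)-\bar r)X]\big\|_1\le C\,\Gamma^\star.
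$$

Pair this vector with $\tilde u-\bar r\tilde u'$, whose entries have absolute value at most $C^3$, and average over the independent copy. Using (7),

$$
\begin{aligned}
C^4\Gamma^\star&\ge\mathbb E\big[D(X)\langle\tilde u',X\rangle(\rho(X)-\bar r)(\tilde\rho(X)-\bar r)\big]\\
&\ge C^{-2}\,\mathbb E(\rho(X)-\bar r)^2-C^{19}\xi.
\end{aligned}
$$

Since $\Gamma^\star\le\lambda\xi^2\le\xi$, we obtain $\mathrm{Var}\,\rho(X)\le C^6\Gamma^\star+C^{21}\xi\le C^{22}\xi$. □

### D.4 Changing many states at once

For a policy $\pi$, action distributions $(Y_s)_{s\in\mathcal S}$, and a set $U\subseteq\mathcal S$, let $\pi[U]$ play $Y_s$ at each $s\in U$ and follow $\pi$ elsewhere.

**Lemma 11.** *Given policies $\pi_1,\dots,\pi_N$ and an integer $K\ge1$, there is a partition $\mathcal S_1,\dots,\mathcal S_K$ of $\mathcal S$, with empty classes allowed, that has the following property. For at least $N/2$ indices $i$, and for every choice of $(Y_s)$,*

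$$
\sum_{\hat E\in\{E,E'\}}\ \sum_{l=1}^K\ \sum_{s\in\mathcal S_l}\Big|d_{\hat E}^{\pi_i[\mathcal S_l]}(s)-d_{\hat E}^{\pi_i[\{s\}]}(s)\Big|\le\frac{4C^4}K. \tag{8}
$$

*Proof.* Fix an environment and a state $s\in\mathcal S_l$. Let $\sigma=\pi_i[\{s\}]$ and $\sigma'=\pi_i[\mathcal S_l]$. Their state occupancies satisfy

$$
d^{\sigma'}-d^\sigma=\gamma\,d^{\sigma'}(P_{\sigma'}-P_\sigma)G_\sigma.
$$

The two policies differ only on $\mathcal S_l\setminus\{s\}$. Coverage and Lemma 4(2) give

$$
|d^{\sigma'}(s)-d^\sigma(s)|\le C^2\sum_{z\in\mathcal S_l\setminus\{s\}}\nu(z)\sum_a\big(P(\cdot|z,a)G_{\pi_i}\big)(s).
$$

The right side does not depend on $(Y_s)$. Let $I_i$ be its sum over all states and both environments.

Assign the states to classes independently and uniformly. Two distinct states share a class with probability $1/K$, so $\mathbb EI_i\le2C^2\cdot|\mathcal A|\cdot C/K\le2C^4/K$. Choose a partition for which the average of the $I_i$ is at most $2C^4/K$, and apply Markov's inequality. □

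### D.5 Putting everything together

Let $N=N_{E,E'}(\delta)$. The theorem is trivial if $N<32$, so assume $N\ge32$. Choose policies $\pi_1,\dots,\pi_N$ whose ratios are pairwise more than $\delta$ apart. Set

$$
\lambda=\delta^4/C^{51},\qquad K=\lceil16C^7/\lambda^2\rceil\le C^{12}/\lambda^2.
$$

The accuracy in the theorem is then $\varepsilon=\lambda^4/C^{21}$.

**Modified policies.** Take the partition from Lemma 11, and retain the $n\ge N/2$ indices that satisfy (8). By Lemma 4(1), each pair $(i,s)$ has a local type $(u,u',\pi_i(\cdot|s))$. For this type, $\nu(s)D(Y)$ and $\nu(s)D'(Y)$ are the occupancies of $s$ in $E$ and $E'$ after only $\pi_i(\cdot|s)$ is changed to $Y$. In particular, $\rho(X)=r^{\pi_i}_{E,E'}(s)$.

For each rule $j$ and class $l$, let $\pi_i^{j,l}$ play the output of rule $j$ at every state of $\mathcal S_l$ and follow $\pi_i$ elsewhere. There are at most $C^2K\le C^{14}/\lambda^2$ pairs $(j,l)$. All these policies are defined before a distribution on $i$ is chosen.

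**Concentration.** Let $\phi_i$ concatenate the occupancy measures of all the $\pi_i^{j,l}$ in both environments. By Lemma 3(3), $\|\phi_i\|^2\le R^2:=C^{16}/\lambda^2$. Draw $i$ from the distribution given by Lemma 9.

A cost in $\{0,1\}^{\mathcal S\times\mathcal A}$ acts as a linear functional of norm at most $\sqrt C$. So for every $(j,l)$, the random policy $\pi_i^{j,l}$ satisfies the tail condition of Lemma 8 with

$$
\beta=n^{-\varepsilon^2/(2CR^2)}\le n^{-\varepsilon^3}.
$$

**Defect.** Let $i'$ be an independent copy of $i$, and abbreviate $r_i=r^{\pi_i}_{E,E'}$. By Lemma 9(1),

$$
\sum_s\nu(s)\,\mathrm{Var}\,r_i(s)\ge\tfrac12\,\mathbb E\|r_i-r_{i'}\|_\nu^2\ge\delta^2/8.
$$

Let $\Gamma_j(s)$ be the local defect of rule $j$ at state $s$, and put $\bar\Gamma=\sum_{s,j}\nu(s)\Gamma_j(s)$. Lemma 10 and Jensen's inequality give $\delta^4/64\le C^{44}(\bar\Gamma/\lambda+\lambda)$. By the choice of $\lambda$, this implies $\bar\Gamma\ge\lambda^2$.

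In $\Delta(\pi_i^{j,l})$, keep only the terms with $s\in\mathcal S_l$. The Lipschitz bound on $\Gamma$ and (8) give, for each $j$,

$$
\sum_l\Delta(\pi_i^{j,l})\ge\sum_s\nu(s)\Gamma_j(s)-\frac{8C^5}K.
$$

Summing over the rules gives a total of at least $\lambda^2-8C^7/K\ge\lambda^2/2$. Some pair $(j,l)$ therefore has

$$
\Delta(\pi_i^{j,l})\ge\lambda^4/C^{15}>16C\varepsilon.
$$

Lemma 8 applied to this random policy yields

$$
q_{\{E,E'\}}(\varepsilon)+1\ge\tfrac23(N/2)^{\varepsilon^3}\ge\tfrac12N^{\varepsilon^3}.\qquad\square
$$

## E Proofs for Section 4

**Proof of Proposition 1.** Take $\nu=\mu$ uniform. If a policy stays at $s$ with probability $p_s$, the flow equation shows that its state occupancy under discount $\gamma$ is proportional to $1/(1-\gamma p_s)$. This gives Assumption 1 with the stated $C$.

Consider deterministic policies that stay on exactly half the states. The density $d(s)/\nu(s)$ is $2/(2-\gamma)$ on the staying states and $2(1-\gamma)/(2-\gamma)$ elsewhere. The ratio therefore takes two values, the same for all these policies, and their difference is

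$$
\frac{2-\gamma}{2-\gamma'}\cdot\frac{\gamma'-\gamma}{1-\gamma}\ge\gamma'-\gamma.
$$

A greedy packing gives $2^{\Omega(|\mathcal S|)}$ half-size subsets whose pairwise symmetric differences exceed $|\mathcal S|/4$. Thus $N_{\mathcal E}((\gamma'-\gamma)/4)\ge2^{\Omega(|\mathcal S|)}$, and Theorem 4 applies. □

**Proof of Proposition 2.** The flow equation gives the identity $d^\pi_E-d^{\pi_0}_E=\gamma(K_Ed^\pi_E)G_{\pi_0}$, where the left side is a difference of state occupancies.

Let $t=\delta/(4C^5)$. Since $\|d^\pi_E\|\le\sqrt C$, the vector $K_Ed^\pi_E$ lies within $\ell_1$ distance $t$ of a fixed subspace of dimension at most $k$. Its $\ell_1$ norm is at most $2$. The $\ell_1$ ball of radius $3$ in that subspace has a $t$-cover of size at most $(7/t)^k$. The policies therefore split into at most $(7/t)^k$ classes, within each of which the state occupancies differ by at most $4Ct$ in $\ell_1$.

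For a pair $E,E'$, take the common refinement of the two partitions. By coverage, two ratios from one class differ by at most $(C+C^3)\cdot4Ct\le\delta$ in $\|\cdot\|_\nu$. Hence $N_{E,E'}(\delta)\le(7/t)^{2k}\le(C^{10}/\delta)^{2k}$. □

**Proof of Proposition 3.** On block $b$, the flow equation reads $d=\alpha\beta_b+\gamma\,dW_\pi$ for a scalar $\alpha$ that depends on $b$, $E$, and $\pi$. So $d=\alpha\beta_b(I-\gamma W_\pi)^{-1}$ on that block, and only $\alpha$ depends on $E$. Every ratio is therefore constant on each block. Dividing $[0,C^2]$ into $\lceil C^2/\delta\rceil$ intervals for each of the $k$ blocks gives the bound. □
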